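# Exact Centering Steps in Murty's Method for LP: Exponentially Many in the Worst Case, Two After Adding One Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murty's interior point method for LP (linear programming) alternates two steps. It finds a largest ball in the feasible region with center on the current objective plane, and then descends from that center. It has been claimed that, with exact centering, Stage 1 of this method solves an LP with $m$ inequalities in $O(m)$ iterations. For LPs in $n$ variables with an optimum solution and a known interior feasible solution, we prove the following about Stage 1 with exact centering.

**(a):** After one variable and one constraint are added, using $O(mn)$ operations and no matrix inversion, two iterations suffice.

**(b):** Without this remodeling the claim is false. For each fixed $n\ge4$, the worst case number of iterations is $\Theta(m^{\lceil n/2\rceil})$, over bounded regions and with ties among centers broken lexicographically. The number is exponential on a family with $m=O(n)$ and $O(n)$-bit coefficients.

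**(c):** Let the data be in general position and the directions of the inequalities be random. Given that an optimum exists, the expected number of iterations without remodeling is at most $2(m-n+2)$, and also at most a constant depending only on $n$.

*Key words:* Linear programming (LP), sphere method, interior point method, path of centers, touching constraints, worst case and average complexity

## 1. Brief History of the Iteration Bound

Murty [9] introduced an interior point method for LP, later called the sphere method, whose Stage 1 uses only centering steps and line searches. His main result [9, Theorems 9, 10] asserts that the set of constraints touching the ball changes at most $2m$ times, and that three iterations suffice between changes. This would bound the number of exact centering steps by $3(2m+1)$. As reported in [10], Mirzaian found an error in the proofs, and [10] announces a new proof of the $O(m)$ bound.

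We show that no such bound holds for the method as stated in [9], and we find the true order of growth in each fixed dimension $n\ge 4$ (Theorem 10). We also show that a simple remodeling of the LP brings the number of iterations down to two (Theorem 3), and that a linear bound does hold on average (Theorem 6).

Three lines of earlier work are behind these results.

- Long parametric paths were constructed by Murty [8] and Goldfarb [4]. Amenta and Ziegler [2] showed that planar projections of $n$-polytopes with $m$ facets can have $\Theta(m^{\lfloor n/2\rfloor})$ vertices for fixed $n$. Our nested zigzags follow the idea of these deformed products. The new tasks are to make the Euclidean radius serve as an additional dimension, and to keep the descent steps from skipping parts of the path.
- Renegar [12, Section 2] showed that an LP can be solved by maximizing, on one objective plane, the least ratio of the slacks to those at a fixed interior point, and then projecting radially. The identities in Section 3 are his. We add a remodeling that turns his problem into Murty's Euclidean centering problem.
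- The model with random inequality directions, and the idea of counting over all the cells of an arrangement, are those of Adler [1] and Haimovich [5] for the simplex method.

Recent preprints give strongly polynomial algorithms for general LP by unrelated methods; see [6]. We do not use them. Our bounds count centering steps, as those in [9, 10] do, and are not bounds on running time.

We write $A_{i.}$ for the $i$-th row of $A$, $\|\cdot\|$ for the Euclidean norm, and $e$ for a column of ones.

## 2. The Centering Strategy, and Stage 1

Consider the LP

$$\text{minimize } cx\quad\text{subject to } Ax\ge b, \tag{1}$$

where $A$ is of order $m\times n$ and $\|c\|=\|A_{i.}\|=1$ for all $i$. Let $K$ be its feasible region. We assume that an interior point $x^0$ of $K$ is given and that (1) has an optimum value $\underline t$. The *centering problem at level* $t$ is

$$\text{maximize }\delta\quad\text{subject to } Ax-\delta e\ge b,\quad cx=t. \tag{2}$$

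Its optimum value is the *radius* $\delta(t)$. This is a concave function, positive for $\underline t<t\le cx^0$. The $x$-part of an optimum solution is a *center*. The *touching set* $J(t)$ consists of the inequalities in (2) that are tight at every optimum solution.

Stage 1 [9, Section 7] has a tolerance $\epsilon\ge0$, and starts with $t_1=cx^0$. Its iteration $\nu$ is as follows.

**Centering:** Find a center $x^\nu$ at level $t_\nu$.

**Descent:** Move from $x^\nu$ as far as $Ax\ge b+\epsilon e$ permits in the direction $-c^T$ (the *gradient move*). If $\nu\ge2$, do the same from $x^\nu$ in the direction $x^\nu-x^{\nu-1}$ (the *secant move*). Keep the better end point, and call its objective value $t_{\nu+1}$.

We count iterations until the end point minimizes $cx$ subject to $Ax\ge b+\epsilon e$. Replacing $b$ by $b+\epsilon e$ does not change the centers, so we take $\epsilon=0$ in the upper bounds.

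**Theorem 1** *Suppose the levels in $(\underline t,t_1]$ are covered by $N$ intervals, on each of which the selected center $x(t)$ is an affine function of $t$. Then Stage 1 ends within $2N$ iterations.*

**Proof:** We may take the intervals to lie in $(\underline t,t_1]$. The levels $t_\nu$ decrease strictly, so those in one interval $I$ are consecutive. Suppose $t_{\nu-1},t_\nu\in I$. The ray of the secant move contains $x(t)$ for every $t\in I$ with $t\le t_\nu$. These are interior points of $K$, so the move passes all of them and $t_{\nu+1}\notin I$. Hence $I$ contains at most two of the levels. ■

**Theorem 2** *Suppose the center $x(t)$ is unique for all $t$ in a closed interval $I$, and let $t_0\in I$. Then $\{t\in I: J(t_0)\subseteq J(t)\}$ is a closed interval on which $x(t)$ is affine.*

**Proof:** Let $F$ be the polyhedron of all $(x,\delta)$ with $Ax-\delta e\ge b$ and $cx\in I$ at which the inequalities in $J(t_0)$ are tight. A dual optimum solution of (2) at $t_0$ has its support in $J(t_0)$, and it is dual feasible at every level. By complementary slackness, each point of $F$ is optimal at its own level. So $F$ has at most one point at each level, and is a segment or a point. Its levels form the set in question. ■

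## 3. Remodeling the LP So That Two Iterations Suffice

Let $r=\frac12\min_i(A_{i.}x^0-b_i)$ and $w_i=(A_{i.}x^0-b_i)/r\ge2$. With one new variable $z$, consider

$$
\begin{aligned}
\text{minimize }\ &cx\\
\text{subject to }\ &\frac{2w_i(A_{i.}x-b_i)-(w_i^2-1)z}{w_i^2+1}\ge0,\quad i=1,\dots,m,\\
&z\ge0.
\end{aligned}\tag{3}
$$

Setting up (3) takes $O(mn)$ arithmetic operations. Its rows have norm 1, because $(2w)^2+(w^2-1)^2=(w^2+1)^2$. If $(x,z)$ is feasible to (3) then $x\in K$, and if $x\in K$ then $(x,0)$ is feasible to (3). So solving (3) solves (1). At the point $P=(x^0,r)$, all $m+1$ slacks equal $r$.

**Theorem 3** *The point $P$ is a center for (3) at its own level. With $P$ as the first center, Stage 1 reaches an optimum solution of (3) in at most two iterations, whichever center is selected in the second.*

**Proof:** Let $\operatorname{rad}(y)$ be the least slack in (3) at $y=(x,z)$. Since the slacks at $P$ are equal,

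$$\operatorname{rad}(P+\gamma(y-P))=r+\gamma(\operatorname{rad}(y)-r)\quad\text{for all }\gamma\ge0. \tag{4}$$

Let $G=cx^0-\underline t$. Say that $y$ has *relative gap* $\omega$ if its objective value is $\underline t+\omega G$.

Let $y$ be feasible with $\omega<1$, and put $\lambda=\operatorname{rad}(y)/r$. Then $\lambda<1$, since otherwise (4) gives a feasible ray along which the objective is unbounded below. It follows by continuity that no point at the level of $P$ has all its slacks greater than $r$. So $P$ is a center.

By (4), the ray from $P$ through $y$ leaves the feasible region at $P+(y-P)/(1-\lambda)$. This point has relative gap

$$\omega^+=\frac{\omega-\lambda}{1-\lambda}. \tag{5}$$

As $\omega^+\ge0$, we have $\lambda\le\omega$. If $y^*$ is optimal then $\operatorname{rad}(y^*)=0$, so $y=P+(1-\omega)(y^*-P)$ attains $\lambda=\omega$. Hence the radius at relative gap $\omega$ is $\omega r$.

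The first iteration ends with $\omega<1$. If $\omega>0$, the second center has $\lambda=\omega$, and by (5) the secant move ends at an optimum solution. ■

So only one centering problem has to be solved, and exact centering is as hard as LP itself. It is therefore of interest that crude centering also works on (3).

**Theorem 4** *Let $0<\alpha<1$. Start at $P$, and suppose each later centering step returns a point $y$ at the current level $t$ with $\operatorname{rad}(y)\ge\alpha\delta(t)$. Include $y-P$ among the descent directions. Then the relative gap after $1+\nu$ iterations is at most $(G/r)(1-\alpha)^\nu$.*

**Proof:** The first gradient move has length at least $r$, so after it $\omega/(1-\omega)\le G/r$. In each later iteration $\lambda\ge\alpha\omega$, and (5) gives

$$\frac{\omega^+}{1-\omega^+}=\frac{\omega-\lambda}{1-\omega}\le(1-\alpha)\frac{\omega}{1-\omega}.\qquad ■$$

## 4. Convergence Proofs Without Remodeling

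From now on Stage 1 is applied to (1) itself, with exact centering. Put $d=\lceil n/2\rceil$ and $k=\lfloor n/2\rfloor$.

### 4.1. The Worst Case

**Theorem 5** *Suppose $K$ is bounded, and the lexicographically largest center is always selected. Then Stage 1 takes at most $4\binom md$ iterations, and $J(t)$ changes at most $4\binom md$ times.*

**Proof:** The set $Q=\{(\delta,x):Ax-\delta e\ge b,\ \delta\ge0\}$ is an $(n+1)$-dimensional polytope with at most $m+1$ facets. By McMullen's upper bound theorem [7], its number of vertices $V$ satisfies

$$V\le\binom{m-k}{d}+\binom{m-d}{k}\le2\binom md.$$

Let $t'<t''$ be consecutive values of $cx$ at vertices of $Q$, and let $t'<t<t''$. The lexicographic maximum $q$ of the slice of $Q$ at level $t$ is a vertex of that slice. So it lies in the relative interior of an edge of $Q$, and this edge meets every level in $[t',t'']$.

Every point $q_1$ of the edge is the lexicographic maximum of its own slice. Indeed, $q$ is a convex combination of $q_1$, with positive weight, and another point of the edge, so improving $q_1$ would improve $q$. Thus the selected center and $\delta(t)$ are affine on $[t',t'']$, and Theorem 1 applies with $N\le V-1$.

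Since $\delta(t)$ is affine on $[t',t'']$, convex combinations of centers at these levels are centers. So an inequality that is slack at some center at one level in $(t',t'')$ is slack at some center at each such level. Hence $J(t)$ is constant on $(t',t'')$, and it changes at most $2V$ times in all. ■

### 4.2. The Average Case

Let $m\ge n$. Say that the data are *in general position* if any $n$ of the vectors $A_{1.},\dots,A_{m.},c$ are linearly independent, and no $n+1$ of the hyperplanes $A_{i.}x=b_i$ have a common point. For $\sigma\in\{-1,1\}^m$, let LP$(\sigma)$ be the problem of minimizing $cx$ subject to $\sigma_i(A_{i.}x-b_i)\ge0$ for all $i$. Let $S$ be the set of $\sigma$ for which LP$(\sigma)$ has an optimum solution.

**Theorem 6** *Let the data be in general position, and choose any interior starting point for each $\sigma\in S$. The average over $S$ of the number of iterations of Stage 1 is at most $2(m-n+2)$. It is also at most a constant depending only on $n$.*

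**Proof:** For a set $B$ of $n$ row indices, let $y^B$ solve $y^BA_{B.}=c$. It has no zero entry. Let $s^B$ be the column of its signs, and put

$$x_B(\lambda)=A_{B.}^{-1}(b_B+\lambda s^B).$$

The vertex $x_B(0)$ is optimal for exactly one $\sigma$, and each $\sigma\in S$ has exactly one optimum vertex. So $|S|=\binom mn$. Define

$$\Lambda_B=\{\lambda\ne0: |A_{j.}x_B(\lambda)-b_j|\ge|\lambda|\text{ for all }j\notin B\}.$$

Each expression $A_{j.}x_B(\lambda)-b_j$ has the form $q_j+p_j\lambda$ with $q_j\neq0$. In terms of $1/\lambda$, the set $\Lambda_B$ is therefore the real line with one point and $m-n$ open intervals removed. So it has at most $m-n+2$ components.

On a component, the sign vector $\sigma$ of $Ax_B(\lambda)-b$ is constant, and $cx_B(\lambda)$ is a strictly increasing affine function of $\lambda$. The dual constraints of the centering problem for LP$(\sigma)$ are

$$\pi\ge0,\qquad \sum_i\pi_i=1,\qquad\sum_i\pi_i\sigma_iA_{i.}=\mu c. \tag{6}$$

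They are satisfied by $\pi$ proportional to $|y^B|$ on $B$ and zero elsewhere. This $\pi$ is complementary to $(x_B(\lambda),|\lambda|)$, so $x_B(\lambda)$ is a center for LP$(\sigma)$.

Conversely, take $\sigma\in S$ and a level with $\delta(t)>0$. Eliminating $\mu$ from (6) leaves $n$ equations, so some dual optimum solution has a support $B$ with $|B|\le n$. General position forces $|B|=n$ and $\mu\ne0$. Hence $\sigma_B=\operatorname{sign}(\mu)s^B$. By complementary slackness, the center is unique and equals $x_B(\lambda)$, where $\lambda=\operatorname{sign}(\mu)\delta(t)\in\Lambda_B$.

So the paths of centers of all these LPs are covered by at most $(m-n+2)|S|$ components, each belonging to one $\sigma$. Theorem 1 gives the first bound.

For the second, consider the polyhedra $\{(x,\delta):\sigma_i(A_{i.}x-b_i)\ge|\delta|\text{ for all }i\}$, for $\sigma\in S$. They are distinct cells of the arrangement of the $2m$ hyperplanes $A_{i.}x-b_i=\pm\delta$ in $R^{n+1}$, and the hyperplane $\delta=0$ crosses each of them. For a component belonging to $\sigma$, the points $(x_B(\lambda),|\lambda|)$ form the part with $\delta>0$ of an edge or vertex of its cell.

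The zone theorem [3] states that, for fixed $D$, the cells crossed by one hyperplane in an arrangement of $q$ hyperplanes in $R^D$ have $O(q^{D-1})$ faces in total. So $O(m^n)$ intervals cover all the paths. Since $|S|\ge(m/n)^n$, Theorem 1 gives the second bound. ■

## 5. A Family of LPs With a Long Path of Centers

Fix integers $n\ge3$ and $M\ge2$, and put

$$N=M^d,\quad h=\frac MN,\quad \kappa=\frac1{4M^2},\quad\rho=\frac1{1000M^3},\quad\eta=\frac{\rho}{100M^4N^2}.$$

We will also use $\theta=6M^3\eta$ and $E=2N\theta$. As $N\ge4$ and $E\le\rho/(8MN)$, we have

$$6M\eta\le\tfrac12,\qquad 2M^2\eta\le\theta\le E/8,\qquad 3ME\le\rho,\qquad 2E<h\rho. \tag{7}$$

The $n$ variables are $u_0,\dots,u_k$, $z$, and $v_3,\dots,v_d$; there are no $v$ variables if $d=2$. Let $\ell_i(p)=i^2-2ip$, and define

$$f_{ji}=\ell_i(u_{j-1})-(-1)^i\Big(\frac{u_j}M-\frac12\Big),\qquad 1\le j\le k,\quad 0\le i\le M.$$

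If $n$ is odd, so that $d=k+1$, define also

$$f_{di}=i(i+1)-(2i+1)u_k,\qquad 0\le i\le M-1.$$

The LP is

$$
\begin{aligned}
\text{minimize }\ &-u_0\\
\text{subject to }\ &g_{1i}=\eta\Big(3M^2+f_{1i}+\sum_{j=3}^d\kappa^{j-1}v_j\Big)-z-u_0\ge0,\\
&g_{2i}=\eta\kappa f_{2i}+z+u_0\ge0,\\
&g_{ji}=f_{ji}-v_j\ge0,\qquad 3\le j\le d,\\
&-1\le u_0\le M+1,\qquad-\rho\le u_k\le M+\rho,
\end{aligned}\tag{8}
$$

with $i$ running over all its values in each *block* $j$. There are at most $d(M+1)+4$ constraints. The coefficients are rational, with $O(n\log M)$ bits each. The point with $u=0$, $z=\eta$ and all $v_j=-1$ is interior, and we take it as $x^0$. The rows are normalized before Stage 1 is applied.

Blocks 1 and 2 are the two sides of a thin region, and centering in effect maximizes its thickness. This forces $u_j$ to be a zigzag function of $u_{j-1}$ for each $j \le k$.

### 5.1. The Centers

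Let $w_{ji}$ be the norm of the coefficient vector of $g_{ji}$. By the triangle inequality,

$$|w_{1i}-\sqrt2|\le3M\eta,\qquad|w_{2i}-\sqrt2|\le3M\eta\kappa,\qquad w_{ji}\le3M\quad(j\ge3).$$

For a radius $\delta\ge0$, define

$$\theta_{1i}=\frac{\delta(w_{1i}-\sqrt2)}\eta,\qquad\theta_{2i}=\frac{\delta(w_{2i}-\sqrt2)}{\eta\kappa},\qquad\theta_{ji}=\delta w_{ji}\quad(j\ge3).$$

Thus $|\theta_{ji}|\le3M\delta$. Put $\phi_j=\min_i(f_{ji}-\theta_{ji})$, and replace $z$ by the variable $v_2=(\sqrt2\,\delta-z-u_0)/(\eta\kappa)$. By substitution, the inequalities $g_{ji}\ge\delta w_{ji}$ together become

$$v_j\le\phi_j\quad(2\le j\le d),\qquad 3M^2+\phi_1+\sum_{j=2}^d\kappa^{j-1}v_j\ge\frac{2\sqrt2\,\delta}\eta. \tag{9}$$

For $j\le k$, let $L_j(p)$ and $R_j(p)$ be the minima of $\ell_i(p)-\theta_{ji}$ over the even and the odd $i$ respectively. Put $T_j=\frac M2(1+L_j-R_j)$. Then

$$\phi_j=\frac{L_j(u_{j-1})+R_j(u_{j-1})}2-\frac{|u_j-T_j(u_{j-1})|}M. \tag{10}$$

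When $\delta=0$, all the $T_j$ equal one function $T$. It is $M$-Lipschitz on the real line, and on $[0,M]$ it equals $M$ times the distance to the nearest even integer. This follows from $\ell_i(p)=(p-i)^2-p^2$.

We index the objective planes by $\tau$, where $u_0=h\tau$ and $0\le\tau\le N$. Define the *ideal coordinates* by $\bar u_0(\tau)=h\tau$ and $\bar u_j(\tau)=T(\bar u_{j-1}(\tau))$. They lie in $[0,M]$.

**Theorem 7** *The feasible region of (8) is bounded. For $0\le\tau\le N$ the center $x(\tau)$ is unique, and its radius satisfies $\eta<\delta\le2M^2\eta$. At this center,*

$$|\theta_{ji}|\le\theta,\qquad v_j=\phi_j\ \ (2\le j\le d),\qquad |u_j-\bar u_j(\tau)|\le E\ \ (0\le j\le k).$$

*In block $j\le k$, the touching indices are those attaining $L_j(u_{j-1})$ or $R_j(u_{j-1})$. In block $d$ for odd $n$, they are those attaining $\phi_d$. No other constraint touches.*

**Proof:** Ignore at first the four bounds on $u_0$ and $u_k$. For fixed $\delta$, let $\Phi_j(p)$ be the maximum of $\sum_{l=j}^d\kappa^{l-j}\phi_l$ given $u_{j-1}=p$. In particular, $\Phi_{k+1}$ is $\phi_d$ for odd $n$, and $0$ for even $n$.

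By backward induction, each $\Phi_j$ is finite and $2M$-Lipschitz. Indeed, $\Phi_j$ is the supremum over $u_j$ of $\phi_j+\kappa\Phi_{j+1}(u_j)$. Since $2M\kappa<1/M$, equation (10) shows that this supremum is attained, and only at $u_j=T_j(p)$. Also, $\phi_j$ is $2M$-Lipschitz in $p$ for each fixed $u_j$.

Write $\Psi(s,\delta)=\Phi_1(s)$. Since $\sum_j\kappa^{j-1}\le2$, this is $6M$-Lipschitz in $\delta$. For $\delta=0$ and $i\le p\le i+1$, with $0\le i<M$, we have

$$\tfrac12(L_j(p)+R_j(p))=i(i+1)-(2i+1)p+\tfrac12. \tag{11}$$

The function $i(i+1)-(2i+1)p$ is a chord of $-p^2$, so it lies in $[-M^2,0]$ on this interval. For odd $n$ it also equals $\phi_d$ at $u_k=p$. Hence $-2M^2\le\Psi(s,0)\le1$ for $0\le s\le M$.

System (9) is solvable with $u_0=s$ if and only if $2\sqrt2\,\delta/\eta\le3M^2+\Psi(s,\delta)$. This holds at $\delta=0$ and fails for large $\delta$. At the largest such $\delta$ it is an equation, so

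$$M^2-6M\delta\le2\sqrt2\,\delta/\eta\le4M^2+6M\delta.$$

By (7) this gives $\eta<\delta\le2M^2\eta$, and hence $|\theta_{ji}|\le\theta$. The equation also forces $v_j=\phi_j$ and $u_j=T_j(u_{j-1})$. So the solution is unique, and its tight inequalities are those stated.

Since $|T_j-T|\le M\theta$, induction gives $|u_j-\bar u_j|\le(M+\dots+M^j)\theta\le E$. Each of the four ignored bounds therefore has slack at least $\rho-E>\delta$. So this solution is the center for (8).

Finally, a nonzero recession direction of (8) would leave $u_0$ fixed, and adding it to a center would give a second center. So the region is bounded. ■

### 5.2. The Path of Centers

**Theorem 8** *There are numbers $0=\tau_0<\tau_1<\dots<\tau_N=N$, with $|\tau_l-l|\le\rho$, such that $x(\tau)$ is affine on each $[\tau_{l-1},\tau_l]$. The touching set changes at least $N-1$ times.*

**Proof:** Call the integers $1,\dots,M-1$ *kinks*. For a kink $i$,

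$$\ell_{i-1}(p)-\ell_{i+1}(p)=4(p-i),\qquad f_{d,i-1}-f_{di}=2(u_k-i)\quad(n\text{ odd}). \tag{12}$$

The kinks divide the real line into $M$ open intervals. Assign to the one containing $(i,i+1)$ the index set $\{i,i+1\}$ in a block $j\le k$, and the index set $\{i\}$ in block $d$ for odd $n$.

The terms $\theta_{ji}$ cannot change the sign of a difference in (12) when its argument is more than $\theta$ away from $i$. So Theorem 7 gives two rules for block $j$.

**(i):** If $u_{j-1}$ is more than $\theta$ away from all the kinks, the touching indices are exactly those assigned to its interval.

**(ii):** If $u_{j-1}$ is within $1/2$ of a kink, they include those assigned to one of the two adjacent intervals.

By induction on $j\le d-1$, the function $\bar u_j$ is affine on each $[l-1,l]$ with slope $\pm M^{j+1-d}$. At integer $\tau$ its values are integer multiples of $M^{j+1-d}$. In particular, on $[l-1,l]$ it stays between two consecutive integers.

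If $l-1+\rho\le\tau\le l-\rho$, each of $\bar u_0,\dots,\bar u_{d-1}$ is therefore at least $h\rho>E+\theta$ away from every integer. By (i), the touching set is a fixed set $B_l$ on this range.

Now let $l$ be an integer with $0<l<N$. Since $\bar u_{d-1}(l)$ is an integer, there is a least $j$ for which $\bar u_j(l)$ is an integer. This value is a kink, because $T$ maps the nonintegers in $[0,M]$ into $(0,M)$. The earlier coordinates are not integers, so $\bar u_j$ is affine near $l$ and crosses the kink. The later coordinates are $0$ or $M$ at $l$.

Thus exactly one of $\bar u_0(l),\dots,\bar u_{d-1}(l)$ is a kink. For $|\tau-l|\le\rho$, each of the other coordinates stays at least $(1-\rho)h>E+\theta$ away from the kinks. So $B_l\ne B_{l+1}$, and by (i) and (ii) the touching set contains $B_l$ or $B_{l+1}$ throughout $[l-\rho,l+\rho]$. At $l=0$ and $l=N$ no coordinate is a kink. So the touching set is $B_1$ on $[0,\rho]$, and $B_N$ on $[N-\rho,N]$.

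By Theorem 2, the values of $\tau$ at which the touching set contains $B_l$ form a closed interval $I_l$, on which $x(\tau)$ is affine. The intervals $I_l$ and $I_{l+1}$ both meet $[l-\rho,l+\rho]$, and together cover it. So they have a common point $\tau_l$ in it. ■

These changes occur in the phase in which the balls shrink. By (11), the slope of $\Psi(s,0)$ on $[0,M]$ is at most $-1+2M^2\kappa=-1/2$. Also $|\Psi(s,\delta)-\Psi(s,0)|\le2\theta$ at the centers, and $4\theta<h\rho/2$. So the radius at $\tau=\rho$ is less than at $\tau=0$, and by concavity it decreases from there on.

## 6. The Iterations of Stage 1 on This Family

A long path alone does not give a lower bound, since a descent move may pass many of its segments. We now show that in (8) Stage 1 spends two iterations on every segment.

**Theorem 9** *Let $n\ge4$ and $0\le\epsilon\le\eta$. Started at $x^0$, Stage 1 takes at least $2M^d$ iterations on (8). After $M^d-1$ iterations, more than half of the initial gap in the objective value remains.*

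**Proof:** *A blocking constraint for each segment.* We first show that for each $l=1,\dots,N$ there is a constraint $g\ge0$ of (8) such that, for $0\le\tau\le N$,

$$1-\rho-2M|\tau-(l-1)|\ \le\ g(x(\tau))\ \le\ 2\rho+2M|\tau-l|. \tag{13}$$

It suffices to find $g$ and a $2M$-Lipschitz function $\bar g(\tau)$ with

$$|g(x(\tau))-\bar g(\tau)|\le\rho,\qquad\bar g(l-1)\ge1,\qquad\bar g(l)\le\rho.$$

As $\tau$ runs over $[l-1,l]$, the coordinate $\bar u_{d-1}$ moves from one integer to an adjacent one. So for even $n$, $\bar u_k=\bar u_d$ moves from one end of $[0,M]$ to the other. For odd $n$, $\bar u_k=\bar u_{d-1}$ moves by 1.

**Case 1:** $\bar u_k(l)\in\{0,M\}$. Take $g=u_k+\rho$ or $g=M+\rho-u_k$ respectively, and let $\bar g$ be its value at $\bar u_k$. The error is at most $E$, and the other requirements are immediate.

**Case 2:** $\bar u_k(l)$ is a kink $i$. Then $n$ is odd, so $n\ge5$ and $d\ge3$. Put $i'=i$ if $\bar u_k(l-1)=i-1$, and $i'=i-1$ if $\bar u_k(l-1)=i+1$. Take $g=g_{di'}$, and let $\bar g$ be the value of $f_{di'}-\min_q f_{dq}$ at $\bar u_k$. By (12), $\bar g(l)=0$ and $\bar g(l-1)=2$. The function $f_{di'}-\min_qf_{dq}$ is $2M$-Lipschitz in $u_k$, and $\bar u_k$ has slope $\pm1$. By Theorem 7 and (7), the error is at most $\theta+2ME\le\rho$.

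*The gradient move.* This move increases $u_0$ and fixes the other variables. A touching constraint in block 1 has $g_{1i}=\delta w_{1i}\le2\delta$, and its coefficient of $u_0$ is at most $-1$. So $u_0$ increases by at most $2\delta<h\rho$, and $\tau$ by at most $\rho$. The increase is positive because $\delta>\epsilon$.

*The secant move.* Suppose $a<a'$ and $g(x(a))>g(x(a'))$. On the line through $x(a)$ and $x(a')$, the constraint $g\ge0$ requires

$$\tau\le a'+\frac{(a'-a)\,g(x(a'))}{g(x(a))-g(x(a'))}. \tag{14}$$

*The induction.* Let $\xi_\nu$ be the value of $\tau$ at the $\nu$-th center, and put $\beta=115M^2\rho$. We claim that

$$\tau_{l-1}\le\xi_{2l-1}<\xi_{2l}\le l-1+\beta,\qquad l=1,\dots,N. \tag{15}$$

For $l=1$ this holds because $\xi_1=0$ and the first iteration has only the gradient move. Assume (15) for some $l<N$, and take $g$ from (13).

Both $\xi_{2l-1}$ and $\xi_{2l}$ lie in $[\tau_{l-1},\tau_l]$. So the secant move of iteration $2l$ runs along the line through $x(\tau_{l-1})$ and $x(\tau_l)$. It passes $x(\tau_l)$, where the radius exceeds $\epsilon$. By (13),

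$$g(x(\tau_{l-1}))\ge\tfrac34,\qquad g(x(\tau_l))\le3M\rho\le\tfrac14.$$

Since $\tau_l-\tau_{l-1}\le2$, inequality (14) stops the move by $\tau_l+12M\rho$. The gradient move is shorter. Hence

$$\tau_l<\xi_{2l+1}\le l+13M\rho.$$

For iteration $2l+1$, inequality (13) gives

$$g(x(\xi_{2l}))\ge1-\rho-2M\beta\ge\tfrac34,\qquad g(x(\xi_{2l+1}))\le27M^2\rho\le\tfrac14.$$

By (14), the secant move now gains at most $108M^2\rho$ in $\tau$. The gradient move gains a positive amount, at most $\rho$. So

$$\xi_{2l+1}<\xi_{2l+2}\le l+13M\rho+108M^2\rho\le l+\beta.$$

This proves (15).

All the values in (15) are less than $N$, and $x(N)$ has radius greater than $\epsilon$. So none of these levels is optimal, and at least $2N$ iterations are performed. Finally, (15) gives $\xi_N\le(N-1)/2+\beta<N/2$, while $\tau\ge N$ at the optimum. ■

Let $W(m,n)$ be the largest number of iterations of Stage 1 over all bounded regions in $R^n$ with at most $m$ constraints, all objectives, and all interior starting points. Here $\epsilon=0$ and ties among centers are broken lexicographically.

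**Theorem 10** *For $n\ge4$, $d=\lceil n/2\rceil$ and $m\ge3d+4$,*

$$2\left(\left\lfloor\frac{m-4}d\right\rfloor-1\right)^{d}\ \le\ W(m,n)\ \le\ 4\binom md.$$

*Thus $W(m,n)=\Theta(m^{\lceil n/2\rceil})$ for each fixed $n\ge4$. For each fixed $n\ge3$, the largest number of changes in the touching set of a bounded region is also $\Theta(m^{\lceil n/2\rceil})$.*

**Proof:** The upper bounds are Theorem 5. For the lower bounds, apply Theorems 8 and 9 with $M=\lfloor(m-4)/d\rfloor-1$. ■

Taking $M=2$ gives LPs with at most $3d+4$ constraints and $O(n)$-bit coefficients that need at least $2^{d+1}$ iterations. So the number of exact centering steps is not polynomial even in the length of the input.

**Numerical example:** For $n=3$ and $M=6$, problem (8) has $m=17$ constraints. Its touching set changes at least 35 times, whereas [9, Theorem 9] allows 34. For $n=4$ and $M=9$ it has $m=24$ constraints. Stage 1 takes at least 162 iterations, whereas $3(2m+1)=147$.

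## 7. A Geometric Interpretation, and What Remains Open

The radius $\delta(t)$ traces the upper boundary of a planar projection of the $(n+1)$-dimensional polytope $Q$ of Section 4.1. Although the rows of $A$ have norm 1, Theorem 8 shows that for fixed $n\ge3$ this boundary can have as many vertices, in order of growth, as the upper bound theorem allows for $Q$ itself.

In (3), on the other hand, one ball touches all the constraint hyperplanes. Moving these hyperplanes inward by equal distances only shrinks the region toward $P$. So the segment from $P$ to an optimum solution consists of centers.

Two questions are not settled here. For $n=3$ the touching set can change $\Theta(m^2)$ times, but we do not know whether Stage 1 can need more than $O(m)$ iterations. Also, Theorem 9 concerns the two descent directions of Stage 1, and we have not analyzed the further directions suggested in [9, Section 7.2] and used in later sphere methods [11]. Theorem 8 is a property of the LP alone, and holds whichever descent directions are used.

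## References

[1] I. Adler, "The Expected Number of Pivots Needed to Solve Parametric Linear Programs and the Efficiency of the Self-Dual Simplex Method", manuscript, University of California, Berkeley, 1983.

[2] N. Amenta and G. M. Ziegler, "Deformed Products and Maximal Shadows of Polytopes", *Contemporary Mathematics* 223 (1999) 57-90.

[3] H. Edelsbrunner, R. Seidel and M. Sharir, "On the Zone Theorem for Hyperplane Arrangements", *SIAM Journal on Computing* 22 (1993) 418-429.

[4] D. Goldfarb, "On the Complexity of the Simplex Method", in *Advances in Optimization and Numerical Analysis*, Kluwer, 1994, 25-38.

[5] M. Haimovich, "The Simplex Algorithm Is Very Good! On the Expected Number of Pivot Steps and Related Properties of Random Linear Programs", manuscript, Columbia University, 1983.

[6] Y. Li, J. Tang and C. Fang, "Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations", arXiv:2612.15390, 2026.

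[7] P. McMullen, "The Maximum Numbers of Faces of a Convex Polytope", *Mathematika* 17 (1970) 179-184.

[8] K. G. Murty, "Computational Complexity of Parametric Linear Programming", *Mathematical Programming* 19 (1980) 213-219.

[9] K. G. Murty, "A New Practically Efficient Interior Point Method for LP", *Algorithmic Operations Research* 1 (2006) 3-19.

[10] K. G. Murty, "$O(m)$ Bound on Number of Iterations in Sphere Methods for LP", *Algorithmic Operations Research* 7 (2012) 30-40.

[11] K. G. Murty and M. R. Oskoorouchi, "Sphere Methods for LP", *Algorithmic Operations Research* 5 (2010) 21-33.

[12] J. Renegar, "Efficient First-Order Methods for Linear Programming and Semidefinite Programming", arXiv:1409.5832, 2014.
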